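# The Polynomial-Time Limits of Adaptive Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Personalized Federated Learning (PFL), a target agent tries to benefit from an unknown group of $m$ similar agents hidden among $B$. Existing guarantees for aggregating kernel mean embeddings divide the local squared error by at most $\sqrt d$, where $d$ is an effective dimension, however large the group is. We identify the gain available to efficient procedures for every $d$, $B$ and $m\le B/2$. It is given by an explicit rate shaped like a staircase, with one step for each even moment of the agents' embeddings. We give a polynomial-time, tuning-free algorithm that attains this rate up to a factor $B^\varepsilon$, wherever the remaining agents are located. In the Gaussian model, we prove a matching lower bound for a class of estimators containing all low-degree polynomials. The $\sqrt d$ cap is optimal in this class when $m\le\sqrt B$. Larger groups can gain up to a factor $d$.

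## 1 Introduction

A hospital with few patients can improve its model by borrowing data from hospitals with similar populations. It usually does not know which hospitals these are, and it must find them with the same small dataset that made collaboration necessary. A basic question in PFL is how much of the value of collaboration survives this search.

Fermanian, Le Bars and Bellet (2026) gave an answer that needs no structural assumption on the agents. They reduce PFL to the estimation of a kernel mean embedding (KME), and learn collaboration weights with the Q-aggregation method of Blanchard et al. (2024). Take units in which local estimation has squared error $d$. If $m$ agents share the target distribution, their bound is of order $d/m+\sqrt d$, whereas an oracle that knows these agents achieves $d/m$. The term $\sqrt d$ is the resolution of a test between two agents, and it does not decrease as the federation grows.

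We ask what should replace this term when the whole federation is examined jointly, in polynomial time. Our contributions are as follows.

- We give an adaptive polynomial-time algorithm whose error is an explicit rate $\Psi(d,B,m)$, up to a factor $B^\varepsilon$ (Theorem 4.1). It applies to any bounded kernel and yields an excess risk bound (Corollary 4.6).
- We prove that $\Psi$ cannot be improved by low-degree estimators, in any regime of $(d,B,m)$ with $m\le B/2$ (Theorem 4.2). Exhaustive search can do polynomially better (Proposition 4.3).
- The algorithm rests on two tools. The first turns any nonnegative quadratic form on tensors into a seminorm that can be tested between two agents (Lemma 5.2). The second carries a dimension reduction from one tensor order to the next with the sharp exponent (Lemma 5.4).

## 2 Preliminaries

**Notations.** We write $[B]=\{1,\dots,B\}$ with $B\ge2$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For $x$ in a separable Hilbert space $\mathcal H$, we abbreviate $x^{\otimes t}$ to $x^t$ and write $xx^*$ for the associated rank-one operator. For an operator $F$ on $\mathcal H^{\otimes t}$, we set $F(x)=\langle x^t,Fx^t\rangle$. The projector onto symmetric tensors is $\Pi_t$, and $\mathrm{Sym}^t(U)=\Pi_tU^{\otimes t}$. The constants $c,C$ may change from line to line. They depend only on a fixed $\varepsilon\in(0,1)$, and all tensor orders are $O(1/\varepsilon)$.

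### 2.1 Setting and Objective

Each agent $k\in[B]$ holds $n$ i.i.d. points from a distribution $\mathbb P_k$, independently of the others. The target is agent 1. Let $\kappa$ be a kernel with $\kappa(z,z)\le1$ and separable RKHS $\mathcal H$. We denote by $\mu_k$ and $\Sigma_k$ the mean and covariance operator of $\kappa(Z,\cdot)$ under $\mathbb P_k$. Thus $\mu_k$ is the KME of $\mathbb P_k$, and the Maximum Mean Discrepancy (MMD) is the distance between KMEs.

We look for a mixture $\widehat{\mathbb P}$ of the agents' empirical distributions that is close to $\mathbb P_1$ in MMD. The noise level and effective dimension are

$$\sigma^2=\frac{\max_k\|\Sigma_k\|_{op}}{n}+\frac1{n^2},\qquad d=1\vee\frac{\max_k\operatorname{tr}\Sigma_k}{n\sigma^2}.$$

Local estimation has mean squared error at most $\sigma^2d$. A *coalition* is any set $V\subset[B]$ containing 1. Its size is $m=|V|$ and its radius is $\Delta_V=\max_{k\in V}\|\mu_k-\mu_1\|$.

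### 2.2 The Staircase Rate

Let $K=B/m$ and $\gamma=1\wedge(B/m^2)$. Define

$$\Psi_0=\sqrt{d\gamma},\qquad \Psi_j=\Big(\sqrt d\,\gamma^{\frac1{2j+2}}\Big)\wedge\Big(K^{\frac1{2j}}\gamma^{\frac1{4j+4}}\Big)\quad(j\ge1),$$

$$\Psi=\Psi(d,B,m)=1+\frac dm+\sup_{j\ge0}\Psi_j. \tag{1}$$

We also use the coarser rate $\Psi^{\rm sp}=d/m+\sqrt{d\gamma}+\sqrt{d\wedge K}$, which is reached with second moments alone. The two rates agree up to a constant when $m\le d\vee\sqrt B$.

## 3 Related Work

**Personalization and multiple mean estimation.** The $\sqrt d$ term appears in Marienwald et al. (2021), Blanchard et al. (2024) and Fermanian et al. (2026). Chakraborty and Maity (2026) study the statistical cost of adapting to unknown source biases, and Tian et al. (2026) filter contaminated tasks. Our subject is the computational cost of adaptation when the useful agents may be a vanishing minority.

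**Robust and list-decodable estimation.** The target can use its own data to choose from a list of candidate means (Charikar et al., 2017). Efficient list decoding has squared error about $K$ when $m\gtrsim d$. This improves to $K^{O(1/t)}$ with $d^{O(t)}\mathrm{poly}(K)$ samples (Diakonikolas et al., 2018; Kothari et al., 2018). Our outsiders have arbitrary means but random noise, as in mean-shift contamination, where Diakonikolas et al. (2025) treat a minority of outliers. We borrow the idea of iterated dimension reduction from that work and from Lai et al. (2016).

**Computational limits of clustering.** The closest lower bounds concern mixtures of $K$ balanced Gaussian groups. Even et al. (2024) identified the threshold $\sqrt{d\gamma}$ in high dimension. For $d\ge K$, Carpentier and Verzelen (2026a) found a further barrier, $K^{1/2}\gamma^{1/4}$ in our notation. They later studied the case of more groups than dimensions (2026b,c). Our outsiders need not form groups, and the term $\Psi_1$ can reach the larger value $K^{1/2}\gamma^{1/8}$.

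Testing pairs of points after projecting their tensor powers is an idea of Liu and Li (2022). Our lower bound builds on moment matching along a hidden direction (Diakonikolas et al., 2017) and on the coordinate-degree version of the low-degree method (Kunisky, 2024).

## 4 The Gain from Efficient Collaboration

The algorithm is described in Section 5, and the proofs are in the appendices.

### 4.1 An Adaptive Upper Bound

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, there is an algorithm that takes only the data and the kernel as input, runs in time $\mathrm{poly}(n)B^{O(1/\varepsilon)}$, and returns a mixture $\widehat{\mathbb P}$ such that, for every coalition $V$ of any size $m$,*

$$\mathbb E\big[\mathrm{MMD}^2(\widehat{\mathbb P},\mathbb P_1)\big]\le CB^\varepsilon\log(2n)\,\min\Big\{(\sigma^2+\Delta_V^2)\,\Psi,\ \ \Delta_V^2+\sigma^2\Psi^{\rm sp}\Big\}. \tag{2}$$

**Discussion.** Suppose that the covariances are comparable and have trace of order one. The bound of Fermanian et al. (2026, Theorem 4.4) is then $\Delta_V^2+\sigma^2(d/m+\sqrt d)$, up to logarithms. The second expression in (2) is never of larger order. The first gives $\sigma^2\Psi$ whenever $\Delta_V\lesssim\sigma$.

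If $d$ and $m$ are fixed positive powers of $B$, then $\Psi$ is polynomially smaller than $\sqrt d$ exactly when $m$ polynomially exceeds both $\sqrt B$ and $\sqrt d$. No separation between the coalition and the other agents is required. However, $\sigma$ and $d$ involve all the covariances, whereas the bound for Q-aggregation involves only the target's.

### 4.2 A Matching Lower Bound

We study optimality in the *Gaussian model*, where the agents' summaries are independent vectors $X_k\sim\mathcal N(\mu_k,I_d)$. For an estimator $f$, let

$$\mathrm{Risk}_m(f)=\sup\Big\{\mathbb E\|f(X)-\mu_1\|^2:\ \#\{k:\mu_k=\mu_1\}\ge m\Big\}.$$

We say that $f$ has *order $D$* if

$$f(X)=\sum_{J\subset\{2,\dots,B\},\ |J|\le D}f_J\big(X_1,(X_k)_{k\in J}\big),$$

where the $f_J$ are arbitrary measurable functions of polynomial growth. Every polynomial of degree $D$ has order $D$.

**Theorem 4.2.** *In the Gaussian model, let $\varepsilon\in(0,1)$, $d\ge1$ and $1\le m\le B/2$.*

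*(a) An estimator that does not depend on $m$, computable in randomized time $\mathrm{poly}(d)B^{O(1/\varepsilon)}$, satisfies $\mathrm{Risk}_m\le CB^{\varepsilon}\,\Psi$.*

*(b) For every $D\ge1$, every estimator of order $D$ satisfies $\mathrm{Risk}_m\ge c\,D^{-2}B^{-\varepsilon}\,\Psi$.*

**Discussion.** Part (b) is unconditional: improving on $\Psi$ by a power of $B$ requires interactions among polynomially many agents. Its proof also shows that any estimator making such an improvement would solve a testing problem whose low-degree likelihood ratio is bounded. This is the standard evidence for computational hardness (Kunisky et al., 2019). It is not a proof against all polynomial-time algorithms, and the heuristic has known exceptions (Buhai et al., 2025).

The next result shows that the barrier can be purely computational. It follows from the resilience argument of Steinhardt et al. (2018).

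**Proposition 4.3.** *In the Gaussian model, exhaustive search achieves $\mathrm{Risk}_m\le C(dK/m+\log B)$.*

**Example 4.4 (The staircase).** Let $m=B^{2/3}$ and $d=B^x$. The exponent of $\Psi$ in base $B$ is as follows, with further steps as $x\to0$.

| $x$ | $[\frac29,\frac5{18}]$ | $[\frac5{18},\frac5{12}]$ | $[\frac5{12},\frac7{12}]$ | $[\frac7{12},1]$ | $[1,\infty)$ |
|---|---|---|---|---|---|
| exponent | $\frac1{18}$ | $\frac x2-\frac1{12}$ | $\frac18$ | $\frac x2-\frac16$ | $x-\frac23$ |

At $x=1/3$, local estimation has error $d$ and Q-aggregation guarantees $d^{1/2}$. Our algorithm achieves $d^{1/4}$, which is optimal at low order. Exhaustive search achieves $\log d$.

**Example 4.5 (Large coalitions).** If $m\ge B^{5/6}$, then $\gamma\le K^{-4}$, so $\Psi_j\le1$ for all $j\ge1$. If also $d\le m^2/B$, then $\Psi\le3$. Collaboration then gains the whole factor $d$, up to $B^\varepsilon$, even though almost all agents may be irrelevant.

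### 4.3 Controlling the Excess Risk

**Corollary 4.6.** *Suppose that $\ell_\theta=c_\theta+h_\theta$, with $c_\theta\in\mathbb R$ and $\|h_\theta\|_{\mathcal H}\le R_\Theta$ for all $\theta$. Let $\widehat\theta$ minimize $\mathbb E_{\widehat{\mathbb P}}[\ell_\theta]$. Its expected excess risk under $\mathbb P_1$ is at most $2R_\Theta$ times the square root of the right-hand side of (2).*

Indeed, the risks under $\widehat{\mathbb P}$ and $\mathbb P_1$ differ by at most $R_\Theta\mathrm{MMD}(\widehat{\mathbb P},\mathbb P_1)$, uniformly in $\theta$. This reduction is due to Fermanian et al. (2026).

## 5 Selecting Collaborators with Higher Moments

By cutting its dataset into blocks, each agent obtains independent estimates of its KME. After rescaling, they satisfy the following condition.

**Assumption 5.1.** Let $p=20\log B$ and $d\ge1$. Independently of the others, each agent $k$ can supply i.i.d. *copies* $\mu_k+\xi$. The noise satisfies $\mathbb E\xi=0$, $\|\xi\|_{L^p}\le\sqrt d$, and $\|\langle v,\xi\rangle\|_{L^p}\le\|v\|$ for all $v\in\mathcal H$.

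Every operation below uses fresh copies. A copy of $\mu_k-\mu_l$ is the difference of two copies, and $U$ denotes the span of the copies seen so far. We assume that $B\ge B_0(\varepsilon)$. "With high probability" means with probability at least $1-B^{-8}$, conditionally on the past. In running times, semidefinite programs and eigendecompositions are treated as exact polynomial-time operations.

The algorithm maintains a set $S\supset V$, whose mean is $\bar\mu_S=|S|^{-1}\sum_{k\in S}\mu_k$. Its aim is to make the bias $u=\mu_1-\bar\mu_S$ small, which does not require removing every outsider. Define

$$M_t(S)=\frac1{|S|}\sum_{k\in S}z_k^t(z_k^t)^*,\qquad z_k=\mu_k-\bar\mu_S .$$

The coalition contributes roughly $(m/|S|)\,u^t(u^t)^*$ to this operator. A large bias therefore forces $u^t$ into the leading eigenspace of $M_t(S)$. We remove agents so as to shrink this eigenspace until it is trivial.

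### 5.1 Turning a Quadratic Form into a Test

The form $F(x)$ need not be convex, so a bound on each $F(\mu_k-\mu_1)$ does not control $F(z_k)$. We first replace $F$ by a convex majorant that is no harder to estimate.

**Lemma 5.2 (Filter).** *Let $F\succeq0$ act on $U^{\otimes t}$, with $\|F\|_{HS}\le1$. A semidefinite program yields a seminorm $|\cdot|_F$ on $\mathcal H$ such that*

$$F(x)\le|x|_F^{2t}\le\|x\|^{2t},$$

*with equality on the left if $t=1$. There is a test* $\mathrm{Filter}(F)$*, using $2t$ copies per agent, which with high probability keeps every $k$ with $|\mu_k-\mu_1|_F\le1$ and removes every $k$ with $|\mu_k-\mu_1|_F\ge C$.*

### 5.2 Shrinking and Lifting a Container

A *container* of order $t$ is an orthogonal projector $P$ of one of two kinds. The *full* container is $\Pi_t$, and its *size* is $N=d^t$. A *finite* container has range in $\mathrm{Sym}^t(U)$, and its size $N$ is its rank. In the finite case, $P_a$ denotes the partial trace of $P$ onto its first $a$ factors.

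**Algorithm 1: $\mathrm{Shrink}(P,\lambda)$**

1. If $P$ is finite, apply $\mathrm{Filter}(P_a/\|P_a\|_{HS})$ to $S$ for $a=1,\dots,t$.
2. For each $k\in S$, draw $l_1,\dots,l_t$ independently and uniformly in $S$, and a copy $E_i$ of each $\mu_k-\mu_{l_i}$. Set $Y_k=P(E_1\otimes\dots\otimes E_t)$. Repeat independently to obtain $Y_k'$.
3. With $\eta=c(\lambda\wedge1)$, compute
$$G_\pm=\frac1{4|S|}\sum_{k\in S}(Y_k\pm Y_k')(Y_k\pm Y_k')^*,\qquad W=\frac{G_+}{1-\eta}-\frac{G_-}{1+\eta}.$$
4. Return the spectral projector $P'$ of $W$ for the eigenvalues larger than $\lambda$.

**Lemma 5.3 (Shrink).** *Suppose that $\|\mu_k-\mu_1\|^2\le C\sqrt d$ on $S$, and that $s/2<|S|\le s$ after Step 1. Let $L$ be a sufficiently large constant times $\log B$. If*

$$L/\lambda^2\le N\le s(\lambda\wedge\lambda^2)/L, \tag{3}$$

*then with high probability $P'\preceq P$, $\operatorname{rank}P'\le(N/2)\wedge B$, and the discarded projector $Q=P-P'$ satisfies $\|QM_t(S)Q\|_{op}\le2\lambda$.*

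Shrinking stops when $N<L/\lambda^2$, and we then move to the next order. Tensoring with the whole space would multiply the size by $d$, which is too costly.

**Lemma 5.4 (Lift).** *Let $P$ be a finite container of order $t$ and size $N\ge1$, and let $q=\dim U$. One eigendecomposition yields a finite container $P^+$ of order $t+1$ and size at most $CN^{(t+1)/t}$ such that, for every unit vector $x$,*

$$\|(I-P^+)x^{t+1}\|^2\le2\log(eq)\,\|(I-P)x^t\|^2 .$$

### 5.3 The Complete Procedure

We first suppose that $d$, $m$ and a bound $\Delta\ge1$ on the radius of the coalition are known. Set $w=B^\varepsilon$ and $T=\lceil2/\varepsilon\rceil$.

**Algorithm 2: Coalition search, with $\rho^2=w\Psi$**

1. Let $S$ contain agent 1 and every $k$ for which two copies $E,E'$ of $\mu_k-\mu_1$ satisfy $\langle E,E'\rangle\le\Delta^2+4e(\Delta+\sqrt d)$. If $d\le\rho^4$, return $S$.
2. Start a *phase* by setting $s=|S|$. Whenever a filter leaves $|S|\le s/2$, come back to this step.
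3. *Stage 0.* Starting from $\Pi_1$, apply Shrink with $\lambda_0=w(1+d/s)$ until $P=0$. Call the current set $S_0$.
4. *Stages $t=1,\dots,T$.* Start from $\Pi_t$, unless $t\ge2$ and the previous container is finite with a lift of smaller size, in which case start from that lift. With $\lambda_t=\rho^{2t}m/s$, apply Shrink while $N\ge L/\lambda_t^2$. As soon as $P=0$, return $S_0$.

The *spectral variant* takes $\rho^2=w(\Delta^2+\Psi^{\rm sp})$ and replaces Steps 3 and 4. Starting from $\Pi_1$, it applies Shrink with $\lambda_1$ while $N\ge\rho^4$. It then applies $\mathrm{Filter}(P/\rho^2)$ and returns $S$.

**Proposition 5.5.** *Under Assumption 5.1, let $V$ be a coalition of size $m$ and radius at most $\Delta$. With probability at least $1-B^{-5}$, both versions use at most $C\log^3B$ copies per agent and return a set $S\supset V$. Moreover:*

*(a) if $\Delta=1$, Algorithm 2 gives $\|\bar\mu_S-\mu_1\|^2\le w^2\Psi$;*

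*(b) for any $\Delta\ge1$, the spectral variant gives $\|\bar\mu_S-\mu_1\|^2\le w^2(\Delta^2+\Psi^{\rm sp})$.*

**Adaptation and communication.** Each dataset is split into three parts. The first supplies the copies, on which both versions are run for a dyadic grid of parameters. Each resulting set defines a uniform mixture of the second parts. The target selects the mixture closest in MMD to its third part.

The procedure only needs inner products between $O(\log^3B)$ empirical KMEs per agent. For a finite-dimensional feature map, such as random Fourier features, these can be sent in a single upload.

## 6 Conclusion

Up to a factor $B^\varepsilon$, the rate $\Psi$ is achievable in polynomial time and optimal among low-order estimators. Pairwise comparisons suffice when $m\le\sqrt B$. Beyond that point, the joint geometry of the federation carries additional usable information, and moments of every even order play a role.

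Three questions remain open. When $m>d\vee\sqrt B$ and $\Delta_V\gg\sigma$, we do not prove the additive bound $\Delta_V^2+\sigma^2\Psi$. Our lower bound concerns Gaussian summaries and a restricted class of estimators, so a reduction from a standard hard problem would strengthen it. Finally, the higher stages are expensive, and a practical implementation would need to avoid forming the tensors.

## Appendix A. Concentration Tools

We repeatedly use Markov's inequality in the form $\mathbb P(|Z|>e\|Z\|_{L^r})\le e^{-r}$.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_a$ be independent, with $\|\langle v,\xi_i\rangle\|_{L^p}\le2\|v\|$ for all $v$. For any Hilbert–Schmidt map $G$, we have $\|G(\xi_1\otimes\dots\otimes\xi_a)\|_{L^p}\le2^a\|G\|_{HS}$.*

*Proof.* For $a=1$ and an orthonormal basis $(e_r)$, the triangle inequality in $L^{p/2}$ gives $\|G\xi\|_{L^p}^2\le\sum_r\|\langle G^*e_r,\xi\rangle\|_{L^p}^2\le4\|G\|_{HS}^2$. The general case follows by conditioning and induction. ∎

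**Lemma A.2.** *Let $y_1,\dots,y_s$ be independent, with $s\le B$ and $\|y_k\|_{L^p}^2\le N$. Let $G=s^{-1}\sum_ky_ky_k^*$, $\Gamma=\mathbb EG$ and $0<\eta\le1/2$. With probability at least $1-B^{-10}$,*

$$\pm(G-\Gamma)\preceq\eta\Gamma+\frac{CpN}{\eta s}I .$$

*Proof.* We use Rudelson's inequality (Rudelson and Vershynin, 2007, Lemma 3.5). For at most $B$ fixed vectors $x_k$, independent signs $\epsilon_k$ and $r\ge\log B$, it bounds the $L^r$ norm of $\|\sum\epsilon_kx_kx_k^*\|_{op}$ by $C\sqrt r\max_k\|x_k\|\,\|\sum x_kx_k^*\|_{op}^{1/2}$.

Take $x_k=(\Gamma+hI)^{-1/2}y_k$ with $h>0$. Let $\delta$ be the $L^{p/2}$ norm of $\|s^{-1}\sum(x_kx_k^*-\mathbb Ex_kx_k^*)\|_{op}$. The $L^p$ norm of $\max_k\|x_k\|$ is at most $B^{1/p}\sqrt{N/h}$. Symmetrization and Cauchy–Schwarz therefore give

$$\delta\le C\sqrt{pN/(hs)}\,(1+\delta)^{1/2}.$$

For $h=CpN/(\eta^2s)$ with $C$ large, this yields $\delta\le\eta/e$. Markov's inequality then gives $\pm(G-\Gamma)\preceq\eta(\Gamma+hI)$ with the stated probability. ∎

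**Lemma A.3.** *Among finitely many vectors $\nu_i$, let $\nu_*$ be closest to $\mu$ and let $\widehat\nu$ be closest to $\mu+\xi$. Then $\|\widehat\nu-\mu\|\le\|\nu_*-\mu\|+2Z$, where $Z$ is the largest value of $|\langle\xi,v\rangle|$ over the unit directions $v$ of the nonzero vectors $\nu_i-\nu_*$.*

*Proof.* We have $\|\widehat\nu-\mu\|^2-\|\nu_*-\mu\|^2\le2\langle\xi,\widehat\nu-\nu_*\rangle\le2Z(\|\widehat\nu-\mu\|+\|\nu_*-\mu\|)$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 5.2

**The majorant.** Let $\mathcal C(U)$ be the set of fully symmetric tensors in $U^{\otimes2t}$ that are positive semidefinite as operators on $U^{\otimes t}$. This is the closed convex cone of pseudo-moment tensors used in the sum-of-squares method (Barak et al., 2012).

Let $\bar F$ be the full symmetrization of $F$, and let $A$ be its Euclidean projection onto $\mathcal C(U)$. Then $\|A\|_{HS}\le1$, and $A-\bar F$ has nonnegative inner product with every element of the cone. The cone contains $x^{2t}$ for all $x\in U$, so $F(x)\le A(x)\le\|x\|^{2t}$. This extends to $x\in\mathcal H$ by projecting onto $U$. If $t=1$, then $A=F$. We set $|x|_F=A(x)^{1/2t}$.

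**Hölder's inequality.** For $x,y\in U$, let $h_a=\langle A,x^{2t-a}\otimes y^a\rangle$. The matrix $(h_{i+j})_{0\le i,j\le t}$ is the Gram matrix of the tensors $x^{t-i}\otimes y^i$ for the form $A$, so it is positive semidefinite. Hence $h_{2i}^2\le h_{2i-2}h_{2i+2}$ and $h_{2i+1}^2\le h_{2i}h_{2i+2}$. These inequalities imply

$$|h_a|\le A(x)^{1-a/2t}A(y)^{a/2t}. \tag{4}$$

Expanding $A(x+y)$ now shows that $|\cdot|_F$ is a seminorm.

The tensor $A\otimes A$ belongs to $\mathcal C(U\otimes U)$. Apply (4) to it with the vectors $x\otimes x$ and $\iota=\sum_re_r\otimes e_r$, where $(e_r)$ is an orthonormal basis of $U$. Its diagonal values at these vectors are $A(x)^2$ and $\|A\|_{HS}^2$. The mixed value is the squared norm of a partial contraction of $A$. Therefore

$$\|A(x^{2t-a},\cdot)\|_{HS}\le|x|_F^{2t-a}. \tag{5}$$

**The test.** Let $E_1,\dots,E_{2t}$ be copies of $x=\mu_k-\mu_1$, and let $Z=\langle A,E_1\otimes\dots\otimes E_{2t}\rangle$. The same copies of $\mu_1$ can serve for all $k$. Expanding $Z$ in the noise and using (5) and Lemma A.1, we obtain

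$$\big\|Z-|x|_F^{2t}\big\|_{L^p}\le(|x|_F+2)^{2t}-|x|_F^{2t}.$$

With high probability, the deviation is at most $e$ times this bound for every $k$. We keep agent 1 and the agents with $Z\le e\,3^{2t}$. This keeps $k$ if $|x|_F\le1$. If $|x|_F$ exceeds a large constant, then $Z\ge|x|_F^{2t}/2$ and $k$ is removed. ∎

### B.2 Proof of Lemma 5.3

Write $M=PM_t(S)P$, where $S$ is the set obtained after Step 1. We first prove that

$$\operatorname{tr}M\le C\sqrt N,\qquad\|Y_k\|_{L^p}^2\le CN. \tag{6}$$

For the full container, these follow from $\|z_k\|^2\le C\sqrt d$ and $\|E_i\|_{L^p}\le C\sqrt d$.

Now let $P$ be finite. After Step 1, every difference $\mu_k-\mu_l$ within $S$ has seminorm at most $C$, for each of the $t$ seminorms. So does $z_k$, which is an average of such differences. Since $\|P\|_{HS}=\sqrt N$, we get $P(z_k)\le C\sqrt N$. This is the first bound.

For the second, condition on the $l_i$ and put $x_i=\mu_k-\mu_{l_i}$. Since $\|P_a\|_{HS}\le\operatorname{tr}P_a=N$, any signed sum $y$ of at most $t$ of the $x_i$ satisfies $P_a(y)\le CN$. The operator $P_a$ is supported on symmetric tensors, and

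$$\Pi_a(x_1\otimes\dots\otimes x_a)=\frac1{2^aa!}\sum_{\epsilon\in\{\pm1\}^a}\epsilon_1\cdots\epsilon_a\Big(\sum_i\epsilon_ix_i\Big)^{a}.$$

It follows that

$$\|P(x_1\otimes\dots\otimes x_a\otimes\cdot)\|_{HS}=\|P_a^{1/2}(x_1\otimes\dots\otimes x_a)\|\le C\sqrt N.$$

The same bound holds for any subset of the factors, including the empty one. Expanding $Y_k$ in the noise and applying Lemma A.1 proves (6).

The pairs $(Y_k,Y_k')$ are independent across $k$. Within a pair, the two vectors are independent with mean $Pz_k^t$. Thus $\Gamma_\pm=\mathbb EG_\pm$ satisfy $\Gamma_+-\Gamma_-=M$, and $\operatorname{tr}\Gamma_-\le CN$. Apply Lemma A.2 to $G_+$ and $G_-$. By (3), its additive term is at most $\lambda/6$ once $L/\log B$ is large enough. Therefore

$$M-\tfrac\lambda2I\preceq W\preceq3M+6\eta\Gamma_-+\tfrac\lambda2I .$$

The operator $W$ is supported on the range of $P$, so $P'\preceq P$. The left inequality gives $QMQ\preceq2\lambda Q$. Taking the trace of the right inequality against $P'$ gives

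$$\tfrac\lambda2\operatorname{rank}P'\le C\sqrt N+C\eta N .$$

Since $\eta\le c\lambda$ and $N\ge L/\lambda^2$, this yields $\operatorname{rank}P'\le N/2$ for small $c$ and large $L$. Finally, $W\preceq2G_+$ has at most $B$ positive eigenvalues. ∎

### B.3 Proof of Lemma 5.4

The argument is a robust form of the entropy proof of the Loomis–Whitney inequality. See Berta et al. (2023) for operator versions of that inequality.

Let $\Omega$ be the compression of $P\otimes I$ to $\mathrm{Sym}^{t+1}(U)$, extended by zero. Put $\beta=1/\log(eq)$. We define $P^+$ as the spectral projector of $\Omega$ for the eigenvalues at least $1-\beta$, taken within $\mathrm{Sym}^{t+1}(U)$.

**Containment.** Let $\delta=\|(I-P)x^t\|^2$, and let $x_U$ be the projection of $x$ onto $U$. Then $\|x_U\|^2\ge\|Px^t\|^2=1-\delta$. Hence $\Omega(x)=\|Px^t\|^2\|x_U\|^2\ge1-2\delta$. The claim follows from $I-\Omega\succeq\beta(I-P^+)$.

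**Size.** Suppose that $P^+\neq0$, and let $\varrho=P^+/\operatorname{rank}P^+$. Its marginals on $a$ factors all coincide, by symmetry. Denote them by $\varrho_a$, and let $H_a=-\operatorname{tr}(\varrho_a\log\varrho_a)$, with $H_0=0$.

Strong subadditivity of this entropy states that $H(XYZ)+H(Y)\le H(XY)+H(YZ)$ for disjoint groups of factors $X,Y,Z$ (Lieb and Ruskai, 1973). It gives $H_{a+1}+H_{a-1}\le2H_a$. Thus $H_a/a$ is nonincreasing, and

$$\log\operatorname{rank}P^+=H_{t+1}\le\tfrac{t+1}tH_t .$$

Moreover, $\operatorname{tr}(\varrho_tP)=\operatorname{tr}(\varrho\,\Omega)\ge1-\beta$. The entropy of $\varrho_t$ is at most the Shannon entropy of its diagonal in any orthonormal basis. In a basis adapted to $P$, this gives

$$H_t\le\log2+\log N+\beta t\log q\le\log(2e^tN).\qquad∎$$

### B.4 Proof of Proposition 5.5

We work on the event that all the high-probability statements hold, and bound its probability at the end. Since $B\ge B_0(\varepsilon)$, fixed powers of $\log B$ are negligible compared with fixed powers of $w$.

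**Step 1 of the algorithm.** For $x=\mu_k-\mu_1$, the $L^p$ norm of $\langle E,E'\rangle-\|x\|^2$ is at most $4\|x\|+4\sqrt d$. So $V$ is kept, and all survivors satisfy $\|x\|^2\le C(\sqrt d+\Delta^2)$. This proves both claims if $d\le\rho^4$.

From now on $d>\rho^4$. In both versions, this forces $\Delta^2\le\sqrt d$ and $\gamma=B/m^2<1$. Put $R=\lceil\log_2B\rceil+2$. As long as (3) holds, a stage makes at most $R$ calls to Shrink. We first prove (a), where every filter keeps $V$ because $|x|_F\le\|x\|$.

**Condition (3) holds at every call.** In Stage 0, we have $\lambda_0\ge w$ and $1\le N\le d\le s\lambda_0/w$. In later stages, the lower bound in (3) is the loop condition. It suffices to check the upper bound for the initial size $N_t$ of Stage $t$. Note that

$$s\lambda_t=m\rho^{2t},\qquad s\lambda_t^2\ge\rho^{4t}/\gamma .$$

For $t=1$, the bound follows from $\rho^2\ge wd/m$ and $\rho^4\ge w^2d\gamma$.

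Let $t=j+1\ge2$ and $K_s=s/m\le K$. Stage $j$ ended with size below $L/\lambda_j^2=LK_s^2/\rho^{4j}$. By Lemma 5.4, or directly if its container was still full,

$$N_t\le d^t\wedge\big(CL^2K_s^{2t/j}\rho^{-4t}\big). \tag{7}$$

Now $\gamma d^t=(\sqrt d\,\gamma^{1/2t})^{2t}$ and $\gamma K^{2t/j}=(K^{1/2j}\gamma^{1/4t})^{4t}$. The smaller of these two bases is $\Psi_j\le\rho^2/w$. In either case $\gamma N_t\le\rho^{4t}/w$, and so $N_t\le s\lambda_t^2/w$.

Since $t/j\le2$ and $K_s^2\le s$, the bound (7) also gives $N_t\le CL^2s/\lambda_t^2$. Combining the two bounds,

$$N_t\le(s\lambda_t^2/w)^{3/4}(CL^2s/\lambda_t^2)^{1/4}\le s\lambda_t/L .$$

This proves (3). Since $\lambda_T\ge w^T/B\ge B$, Stage $T$ can only end with $P=0$. Hence each phase either halves $S$ or returns.

**The mean is stable after Stage 0.** Consider the phase that returns. Suppose that a call with parameter $\lambda$ and current set $S$ discards $Q$. By Jensen's inequality, every nonempty $S'\subset S$ satisfies

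$$\Big\|\frac1{|S'|}\sum_{k\in S'}Qz_k^t\Big\|^2\le\frac{|S|}{|S'|}\|QM_t(S)Q\|_{op}\le\frac{2\lambda s}{|S'|}. \tag{8}$$

For every earlier set $S$ of this phase, $M_1(S_0)\preceq2M_1(S)$. The projectors $Q_i$ discarded in Stage 0 sum to the identity, so

$$\|M_1(S_0)\|_{op}\le\sum_i\|Q_iM_1(S_0)Q_i\|_{op}\le4R\lambda_0\le4R\rho^2 .$$

Every later set $S$ contains at least half of $S_0$. It therefore satisfies $\|\bar\mu_S-\bar\mu_{S_0}\|^2\le8R\rho^2$.

**A large bias cannot leave the containers.** Let $u=\mu_1-\bar\mu_{S_0}$, and suppose for contradiction that $\|u\|^2>w\rho^2$. Put $x=u/\|u\|$. At any call in a stage $t\ge1$, every $k\in V$ satisfies $\|z_k-u\|\le4\sqrt R\rho\le\|u\|$. Hence $\|z_k^t-u^t\|\le C\sqrt R\rho\|u\|^{t-1}$. Applying (8) with $S'=V$ gives

$$\|Qx^t\|\le\sqrt2\Big(\frac{\rho}{\|u\|}\Big)^t+C\sqrt R\,\frac{\rho}{\|u\|}\le C\sqrt{R/w}.$$

The quantity $\|(I-P)x^t\|^2$ is zero for a full container. It increases by at most $CR^2/w$ during a stage, and a lift multiplies it by at most $C\log B$. It thus stays below $(C\log B)^{T+2}/w<1$. But it equals 1 when $P=0$, a contradiction. So $\|u\|^2\le w\rho^2=w^2\Psi$, which is (a).

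**The spectral variant.** Here $d>\rho^4$ also forces $d>K$, so $\rho^2\ge w\sqrt K$. Each filter uses an operator $P/r$ with $r\ge\rho^2\ge\Delta^2$ and $\|P/r\|_{HS}\le1$. Since $t=1$, its seminorm is $\|Px\|/\sqrt r$, and $V$ is kept.

While $N\ge\rho^4$, we have $N\lambda_1^2\ge\rho^8/K^2\ge L$. The upper bound in (3) holds as in the case $t=1$ above.

Let $S$ be the output. Apply (8) to $V$ and to $S$, both of size at least $m$. This gives $\|Q(\bar\mu_S-\bar\mu_V)\|^2\le8\rho^2$ for each discarded $Q$. For the final container, the last filter gives $\|P(\bar\mu_S-\bar\mu_V)\|^2\le C\rho^2$. Summing these bounds and using $\|\bar\mu_V-\mu_1\|\le\Delta$, we get $\|\bar\mu_S-\mu_1\|^2\le CR\rho^2\le w\rho^2$. This is (b).

**Copies and probability.** There are $O(\log B)$ phases, hence $O(\log^2B)$ calls to Shrink. In one call, an agent is drawn as a partner $\mathrm{Bin}(2t|S|,1/|S|)$ times. With high probability, this is $O(\log B)$ for all agents. A union bound over the calls completes the proof. ∎

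### B.5 Proofs of Theorem 4.1 and Theorem 4.2(a)

We use Proposition 5.5 with $\varepsilon/3$ in place of $\varepsilon$. Let $b=\lceil C\log^3B\rceil$ be its budget of copies. If $B<B_0$, the local estimator satisfies (2), because $d\le Bd/m$. If $n<3b$, it does so because $\mathrm{MMD}^2\le4\le36b^2\sigma^2$.

Otherwise, the copies are the empirical KMEs of blocks of $n'=\lfloor n/(3b)\rfloor$ points. The Rosenthal inequality of Pinelis (1994) states that independent centered Hilbert-valued variables satisfy

$$\Big\|\sum_i\zeta_i\Big\|_{L^p}\le C\sqrt p\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}+Cp\,\big\|\max_i\|\zeta_i\|\big\|_{L^p}.$$

It shows that the noise of a copy has $\|\langle v,\xi\rangle\|_{L^p}\le\bar\sigma\|v\|$ and $\|\xi\|_{L^p}\le\bar\sigma\sqrt d$, with $\bar\sigma=Cpb\sigma$. Assumption 5.1 therefore holds after dividing by any scale $\varsigma\ge\bar\sigma$.

Run both versions for all powers of two $\varsigma\in[1/n,Cpb]$, $d'\in[1,2n]$, $m'\in[1,B]$ and $\Delta\in[1,4n]$. A run that exhausts its copies or fails to return outputs $\{1\}$. We also add $\{1\}$ as a candidate. This gives $J=O(\log^4(Bn))$ sets. All computations take place in tensor powers of a space of dimension at most $bB$, which gives the running time.

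Fix $V$, and replace it by a subset containing 1 whose size is a power of two, at least $m/2$. Changing $d$ or $m$ by a factor of two changes the rates by at most a constant.

- A grid point with $\varsigma\asymp\bar\sigma+\Delta_V$ satisfies the hypotheses of Proposition 5.5(a).
- A grid point with $\varsigma\asymp\bar\sigma$ and $\Delta\asymp1\vee(\Delta_V/\varsigma)$ satisfies those of Proposition 5.5(b).

So, with probability at least $1-2B^{-5}$, some candidate has size at least $m/2$ and squared bias at most $C(pb)^2B^{2\varepsilon/3}$ times the minimum in (2). Its mixture is formed on independent data, so its variance is at most $C\sigma^2d/m$. On the complementary event, the candidate $\{1\}$ contributes at most $CB^{-5}\sigma^2d$ in expectation.

By Lemma A.3 and Bernstein's inequality, the final selection costs a constant factor and an additional $C\sigma^2\log^2(2J)$. Both rates are at least 1, so (2) follows.

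In the Gaussian model, let $b'=b+2$, and for each agent draw independent standard Gaussian vectors $g_1,\dots,g_{b'}$ with average $\bar g$. The vectors $X_k+\sqrt{b'}(g_i-\bar g)$ are independent with law $\mathcal N(\mu_k,b'I_d)$. Use $b$ of them as copies, one for averaging and one for selection. The same argument, with a grid over $m$ only, proves Theorem 4.2(a). ∎

### B.6 Proof of Proposition 4.3

Split each observation into two independent copies, as above, and let $\bar X_S$ be the average of the first copies over $S$. Let $r^2=C(dK/m+\log B)$. Call a set $S$ of size $m$ *stable* if $\|\bar X_{S'}-\bar X_S\|\le r$ for every $S'\subset S$ with $|S'|\ge m/(4K)$. Let $V$ consist of $m$ agents with mean $\mu_1$. By Gaussian concentration and a union bound, $V$ is stable and $\|\bar X_V-\mu_1\|\le r$, with probability at least $1-B^{-10}$.

Take a maximal family of stable sets whose pairwise intersections have fewer than $m/(4K)$ elements. It has fewer than $\lceil2K\rceil$ members, since that many would cover at least $3B/2$ agents. By maximality, some member shares at least $m/(4K)$ agents with $V$. Its average is then within $3r$ of $\mu_1$.

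Add the target's first copy to the list of averages, so that the failure event contributes at most $CdB^{-5}$. Select with the target's second copy. By Lemma A.3, this costs a constant factor and an additional $C\log B$. ∎

## Appendix C. Proof of Theorem 4.2(b)

Let $f$ have order $D$, and write $\mathcal R=\mathrm{Risk}_m(f)$. In this appendix, $w=B^{\varepsilon/2}$.

### C.1 Reductions

We first note that $\mathcal R\ge c(1+d/m)$. The term $d/m$ is the minimax risk when the coalition is known. For the constant term, split the other agents between two points at distance one, with at least $m-1$ at each. The target may then sit at either point, and Le Cam's two-point bound applies.

Since $\Psi\le2\sqrt K(1+d/m)$, we may assume that $B\ge B_0(\varepsilon)$ and $K>wD$. It remains to prove $\mathcal R\ge c\Psi_j/(D^2w^2)$ for each $j\ge0$ such that $\Psi_j\ge2D^2w^2$. Any such $j$ is at most $1/(2\varepsilon)$. Fix one, and set

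$$q=\Big\lfloor d\wedge\frac{K^{1/j}}{w\,\gamma^{1/(2j+2)}}\Big\rfloor,\qquad\rho^2=\frac{\sqrt q\,\gamma^{1/(2j+2)}}{D^2w},\qquad\tau=\frac1{w\sqrt q},\qquad a=\frac{32D\log B}K,$$

with $q=d$ if $j=0$. Then $q\ge1$ and $\rho^2\ge\Psi_j/(2D^2w^2)\ge1$. We will show that $\mathcal R\ge c\rho^2$. All means will lie in $\mathbb R^q\subset\mathbb R^d$, so the remaining coordinates do not enter the likelihood ratios.

### C.2 Two Priors

We hide the coalition among outsiders that cancel its first $2j+1$ moments along a secret direction. The outsiders are spread over several scales, so that reweighting agents by their norms does not undo the cancellation.

Let $\ell=\lceil2/\varepsilon\rceil$ and

$$\pi_0=\frac12\delta_0+\frac1{2\ell}\sum_{i=1}^\ell\mathcal N(0,i\tau I_q).$$

Choose $c_0,\dots,c_j$ so that the functions

$$g(y)=\sum_{b=0}^jc_b\,e^{-b\tau y^2/(4j+4)},\qquad h(y)=2\cosh(\rho y)-g(y)$$

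satisfy $h(y)=O(y^{2j+2})$ at the origin. This is the Vandermonde system

$$\sum_{b=0}^jc_b\Big(\frac{-b}{4j+4}\Big)^l=\frac{2\,l!}{(2l)!}\Big(\frac{\rho^2}\tau\Big)^l,\qquad0\le l\le j,$$

so $|c_b|\le C(\rho^2/\tau)^j$. For $v\in\{\pm q^{-1/2}\}^q$, define the signed measure

$$\chi_v=\delta_{\rho v}+\delta_{-\rho v}+\sum_{i=1}^\ell(-1)^i\binom\ell i\sum_{b=0}^jc_b\,\mathcal N\Big(0,\ i\tau I_q-\frac{b\tau}{2j+2}vv^*\Big).$$

Its Laplace transform at $\zeta\in\mathbb R^q$ is

$$\widehat\chi_v(\zeta)=h(\langle v,\zeta\rangle)+\big(1-e^{\tau\|\zeta\|^2/2}\big)^\ell g(\langle v,\zeta\rangle). \tag{9}$$

In particular, $\chi_v$ has total mass zero. Each of its Gaussian components is at most $\sqrt2\,\mathcal N(0,i\tau I_q)$ as a measure. Our choice of $q$, or the inequality $K>wD$ when $j=0$, gives $a(\rho^2/\tau)^j\le32\log B/w$. Hence $\pi_v=\pi_0+a\chi_v$ is a probability measure for large $B$. It has mass $a$ at $\rho v$.

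We define two kinds of laws for the means and the data.

- Under $\mathbb Q_0$, $\mu_1=0$ and the other means are i.i.d. from $\pi_0$.
- Under $\mathbb Q_v$, $\mu_1=\rho v$ and the other means are i.i.d. from $\pi_v$.

### C.3 The Risk under the Priors

We claim that, under each of these laws,

$$\mathbb E\|f-\mu_1\|^2\le3\mathcal R. \tag{10}$$

Condition on the indicators $\mathbf 1\{\mu_k=\mu_1\}$ for $k\ge2$. Since $f$ has order $D$, the conditional risk is a polynomial of degree at most $2D$ in these indicators. Averaging over permutations, the risk given their sum $\nu$ is a polynomial of degree at most $2D$ in $\nu$. It lies in $[0,\mathcal R]$ at the integers $m\le\nu\le B-1$.

Lagrange interpolation at $m,\dots,m+2D$ bounds this polynomial by $2B^{2D}\mathcal R$ for $0\le\nu<m$. The variable $\nu$ is binomial with mean at least $16mD\log B$, so Chernoff's bound gives $\mathbb P(\nu<m)\le B^{-2D}$. This proves (10).

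### C.4 The Contribution of One Agent

Let $\varphi$ be the standard Gaussian density, $p_0=\pi_0*\varphi$ and $p_v=\pi_v*\varphi$. Put

$$r_v=p_v/p_0-1,\qquad\mathcal K(v,v')=\int r_vr_{v'}\,p_0,\qquad x=\langle v,v'\rangle .$$

We compare kernels in $(v,v')$ in the positive semidefinite order, using three standard facts.

1. The Gram kernel of a sum of $r$ vector-valued maps is at most $r$ times the sum of their Gram kernels.
2. Applying a fixed contraction decreases a Gram kernel.
3. Pointwise products preserve the order between positive semidefinite kernels (Schur's theorem).

Since $p_0\ge\varphi/2$,

$$\mathcal K\preceq2a^2\iint e^{\langle\mu,\mu'\rangle}\,d\chi_v(\mu)\,d\chi_{v'}(\mu')=2a^2\sum_{t\ge0}t!\,\langle\widehat\chi_{v,t},\widehat\chi_{v',t}\rangle,$$

where $\widehat\chi_{v,t}$ is the symmetric tensor of Taylor coefficients of degree $t$ in (9). The expansion converges absolutely because $\ell\tau<1$.

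For a power series $\phi(y)=\sum_l\phi_ly^l$, write $[\phi]_x=\sum_ll!\,\phi_l^2x^l$. In the inner product above, the first term of (9) has Gram kernel $[h]_x$.

For the second term, expand $(1-e^{\tau\|\zeta\|^2/2})^\ell=\sum_{i\ge\ell}\alpha_i\|\zeta\|^{2i}$, where $|\alpha_i|\le(\ell\tau/2)^i/i!$. Its tensor of degree $t$ is

$$\Pi_t\sum_{2i+l=t}\alpha_ig_l\,\iota^{\otimes i}\otimes v^{\otimes l},$$

where $\iota$ is the identity tensor on $\mathbb R^q$ and $\|\iota\|^2=q$. We drop the contraction $\Pi_t$. There are at most $2^t$ summands, and $t!\le3^t(i!)^2l!$. The Gram kernel of the second term is therefore at most

$$\sum_{i\ge\ell}(9\ell^2\tau^2q)^i\,[g]_{6x}\preceq\frac2B\,[g]_{6x},$$

because $9\ell^2\tau^2q\le1/w$ and $w^\ell\ge B$. Altogether,

$$\mathcal K\preceq\overline{\mathcal K}(x):=4a^2\big([h]_x+2B^{-1}[g]_{6x}\big).$$

The series $h$ is even and vanishes below degree $2j+2$. For $l>j$,

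$$|h_{2l}|\le\frac{2\rho^{2l}}{(2l)!}+C\Big(\frac{\rho^2}\tau\Big)^j\frac{\tau^l}{l!}.$$

Using $(2l)!\le4^l(l!)^2$ and $\tau\le1/24$, we obtain $[h]_y\le C(\rho^2y)^{2j+2}e^{\rho^2|y|}$ for $|y|\le6$. Since $g=2\cosh(\rho\,\cdot)-h$, it follows that $[g]_y\le Ce^{2\rho^2|y|}$. Hence, pointwise,

$$0\le B\,\overline{\mathcal K}(x)\le C\big(Ba^2(\rho^2x)^{2j+2}+1\big)e^{12\rho^2|x|}. \tag{11}$$

### C.5 Conclusion of the Proof

The likelihood ratio of $\mathbb Q_v$ to $\mathbb Q_0$ on the data is $e^{\rho\langle v,X_1\rangle-\rho^2/2}\prod_{k\ge2}(1+r_v(X_k))$. Under $\mathbb Q_0$, the $X_k$ are independent and each $r_v(X_k)$ is centered. Since $f$ has order $D$, it follows that $\mathbb E_{\mathbb Q_v}f=\mathbb E_{\mathbb Q_0}[f\mathcal L_v]$, where

$$\mathcal L_v=e^{\rho\langle v,X_1\rangle-\rho^2/2}\sum_{|J|\le D}\prod_{k\in J}r_v(X_k).$$

Let $v,v'$ be independent and uniform. By Schur's theorem and $|x|\le1$,

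$$\Lambda:=\mathbb E_{\mathbb Q_0}\big\|\mathbb E_v[v\mathcal L_v]\big\|^2=\mathbb E\Big[xe^{\rho^2x}\sum_{r\le D}\binom{B-1}r\mathcal K^r\Big]\le\sum_{r\le D}\frac{\mathbb E\big[e^{\rho^2|x|}(B\overline{\mathcal K}(x))^r\big]}{r!}.$$

The overlap $x$ is sub-Gaussian with variance proxy $1/q$. Since $D\rho^2\le\sqrt q$, we have $\mathbb Ee^{26D\rho^2|x|}\le C$. Since $\gamma Ba^2\le(32D\log B)^2$, for $1\le r\le D$ we also have

$$\big\|Ba^2(\rho^2x)^{2j+2}\big\|_{L^{2r}}\le CBa^2\big(\rho^2\sqrt{D/q}\big)^{2j+2}\le\frac{C(D\log B)^2}{(D^{3/2}w)^2}\le C .$$

By (11) and Cauchy–Schwarz, $\Lambda\le C\sum_rC^r/r!\le C$.

Finally, apply (10) under $\mathbb Q_v$ for the first inequality below, and under $\mathbb Q_0$ for the last:

$$\rho-\sqrt{3\mathcal R}\le\mathbb E_v\langle v,\mathbb E_{\mathbb Q_v}f\rangle=\mathbb E_{\mathbb Q_0}\big\langle f,\mathbb E_v[v\mathcal L_v]\big\rangle\le\sqrt{3\mathcal R\Lambda}.$$

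Thus $\mathcal R\ge c\rho^2$, which proves Theorem 4.2(b). ∎

**Remark (The associated testing problem).** The same computation without the factor $x$ gives $\mathbb E_{\mathbb Q_0}(\mathbb E_v\mathcal L_v)^2\le C$. So the order-$D$ likelihood ratio of $\mathbb E_v\mathbb Q_v$ to $\mathbb Q_0$ has bounded norm. Yet any estimator $f$, of any form, with $\mathrm{Risk}_m(f)=o(\rho^2)$ distinguishes these two laws with vanishing error through the test $\|f\|>\rho/2$.
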